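# A RELABELING METHOD FOR FINDING A MAXIMUM FREE MULTIFLOW OF MINIMUM COST

Claude

*Autonomous unpublished manuscript*

Consider an undirected graph with a set of terminals and with nonnegative integer capacities and costs on the edges. Flow may be sent between any two terminals, and one seeks the cheapest way to send the largest possible total amount. Goldberg and Karzanov proved that a *half-integer* optimal solution can be found in polynomial time by combinatorial means.

We give a short proof of their theorem, with a strongly polynomial bound. For $n$ nodes and $k$ terminals, our algorithm solves $k(n-k)$ ordinary minimum cost circulation problems, each followed by shortest path computations, and then one maximum flow problem. Its analysis rests on a single exchange inequality.

## 1. Introduction.

Let $G=(V,E)$ be an undirected graph without loops, possibly with parallel edges. Let $T\subseteq V$ be a set of *terminals*, and let $c,a:E\to\mathbb Z_+$ be *capacities* and *costs*. Put $n=|V|$, $m=|E|$ and $k=|T|\ge2$. We write $t^+=\max\{t,0\}$ for a number $t$, and $g(A)=\sum_{e\in A}g(e)$ for a function $g$ and a set $A$.

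A *$T$-path* is a simple path whose ends are different terminals. A *(free) multiflow* $f$ gives each $T$-path $P$ a rational weight $f(P)\ge0$, so that the *load* $\zeta^f(e)=\sum_{P\ni e}f(P)$ of each edge $e$ is at most $c(e)$. Its *value* is $v_f=\sum_Pf(P)$ and its *cost* is $a_f=\sum_ea(e)\zeta^f(e)$. It is *half-integer* if $2f$ is integral. We study the following problem and its parametric form.

(1.1) Among the multiflows of maximum value, find one of least cost.

(1.2) For a given $p\in\mathbb Z_+$, maximize $pv_f-a_f$ over all multiflows $f$.

Karzanov (1979) showed that both problems have half-integer optimal solutions, extending the result of Lovász (1976) and Cherkassky (1977) for zero costs. He later found such solutions in strongly polynomial time with the ellipsoid method (Karzanov 1994). The first combinatorial polynomial algorithms were based on capacity scaling and on cost scaling.

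**THEOREM 1 (GOLDBERG AND KARZANOV 1997).** *Half-integer optimal solutions to (1.1), and to (1.2) for any $p\in\mathbb Z_+$, can be found combinatorially in time $\mathrm{poly}(n,m)\log(c(E)+2)$. For (1.1), time $\mathrm{poly}(n,m)(\log(a(E)+2)+\log(c(Z)+2))$ also suffices, where $Z$ is the set of edges of zero cost.*

The closest later work is that of Hirai (2015), who gave a simpler scaling algorithm with an explicit weakly polynomial bound. Its analysis develops discrete convexity on products of trees, including an iteration bound for steepest descent and proximity and persistency theorems. It also uses a cut representation of certain $k$-submodular functions. Hirai noted that no combinatorial strongly polynomial algorithm was known, and we know of none since. We prove the following directly.

**THEOREM 2.** *Half-integer optimal solutions to (1.1), and to (1.2) for any $p\in\mathbb Z_+$, can be found combinatorially in strongly polynomial time. The algorithm makes at most $k(n-k)$ minimum cost circulation computations and $kn(n-k)$ shortest path computations, all in digraphs with $2n$ nodes and $O(m+n)$ arcs. It ends with one maximum flow computation and one path decomposition.*

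Here the number of arithmetic operations is polynomial in $n$ and $m$ alone, so both bounds of Theorem 1 follow. We use no earlier result on multiflows, not even half-integrality. Besides linear programming duality and shortest paths, we need two classical facts on single-commodity flows (see Ahuja et al. 1993).

(1.3) If a flow problem with integer lower and upper bounds is feasible, then one maximum flow computation finds an integer solution.

(1.4) Let a digraph have integer arc costs $b$ and capacities $\kappa$ in $\mathbb Z_+\cup\{\infty\}$, with no negative cycle of infinite capacity. A minimum cost circulation can be found combinatorially in strongly polynomial time (Tardos 1985; Orlin 1993). The potentials $\pi$ minimizing $\sum_{(i,j)}\kappa(i,j)(\pi(j)-\pi(i)-b(i,j))^+$, where $\infty\cdot0=0$, are exactly those for which $\pi(j)-\pi(i)$ is at most the cost of $(i,j)$ for every residual arc $(i,j)$ of this circulation.

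The idea of the proof is as follows. The dual of (1.2) asks us to place the nodes on a star with $k$ legs. If each node is confined to a prescribed leg, this is the dual of a circulation problem. We solve it, reassign all nodes lying at the center to the next leg in cyclic order, and repeat. The largest distance of a node from its optimal position never grows, drops in each round of $k$ steps until it is zero, and can take at most $n-k$ positive values.

Several ingredients are borrowed. The material of §2 is known and is reproved for completeness: the double covering is due to Karzanov (1979, 1994), and the star form of the dual, implicit in his potentials, is used by Hirai (2015). The doubling of variables in §3 is a standard device (cf. Hochbaum et al. 1993). Moving only the coordinates in which two points differ most, as in Statement 4.1, comes from the theory of L-convex functions (Murota 2003; for related descent bounds on trees, see Kolmogorov 2011 and Hirai 2015). Cycling through labels recalls the expansion moves of Boykov et al. (2001). What we add is the relabeling step and the count of such steps.

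The case $p=0$ is trivial, so let $p>0$. To exclude ties we perturb the data in the usual way. Call $(a,p)$ *generic* if

(1.5) no sum $\sum_e\mu_ea(e)$ with integers $\mu_e$, not all zero, and $|\mu_e|\le2^n$ is an integer multiple of $p/2$.

In particular, generic costs are positive. *It suffices to prove Theorem 2 for (1.2) with generic data.* To see this, number the edges $e_1,\dots,e_m$, put $B=2^{n+1}$, let $K$ be a positive multiple of $2B^m(c(E)+1)$, and define

$$a'(e_j)=Ka(e_j)+B^{j-1},\qquad p'=Kp,\qquad \eta=B^mc(E)/K<1/2. \tag{1.6}$$

If $e_j$ is the first edge with $\mu_{e_j}\neq0$, then $B^j$ divides $p'/2$ but not $\sum_e\mu_ea'(e)$. So $(a',p')$ is generic. The new objective divided by $K$ is smaller than the old one by an amount in $[0,\eta]$. Hence, if $f$ is a half-integer optimal solution for $(a',p')$, the half-integer $pv_f-a_f$ is within $\eta$ of the optimum of (1.2). Letting $K\to\infty$ shows that this optimum is itself a half-integer. Since $\eta<1/2$, it follows that $f$ is optimal for $(a,p)$ already with the least allowed $K$, which has polynomial size.

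As for (1.1), let $p_0=2\sum_ea(e)c(e)+1$. For every integer $p\ge p_0$, the objective of (1.2) ranks half-integer multiflows first by value and then by cost. A half-integer optimal solution for $p_0$ therefore stays optimal for all larger $p$, and so solves (1.1).

Section 2 describes the dual problem and recovers a multiflow from its solution. Section 3 presents the algorithm, and Section 4 bounds the number of its steps.

## 2. Placements and double covering.

The dual of the linear program (1.2) is:

(2.1) Minimize $\sum_ec(e)\gamma(e)$ subject to $\gamma\ge0$ and $a(P)+\gamma(P)\ge p$ for all $T$-paths $P$.

Let $S$ be the star formed by half-lines $L_s$, $s\in T$, called *legs*, glued at their common end $o$. Let $d$ be the path metric of $S$, and $[z,w]$ the segment joining points $z$ and $w$. The *height* of $z$ is $|z|=d(z,o)$.

A *placement* $x$ assigns a point $x_v\in S$ to each node $v$, with each terminal $s$ on $L_s$ at height $p/2$. A node $v$ is *central* if $x_v=o$. For an edge $e=uv$ put $d_x(e)=d(x_u,x_v)$, and define

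$$F(x)=\sum_{e\in E}c(e)\,(d_x(e)-a(e))^+ .$$

Every $T$-path $P$ has $d_x(P)\ge p$. Thus any multiflow $f$ satisfies

$$pv_f-a_f\ \le\ \sum_e\zeta^f(e)(d_x(e)-a(e))\ \le\ F(x), \tag{2.2}$$

with equality throughout if and only if

(2.3) $d_x(P)=p$ whenever $f(P)>0$; and

(2.4) $\zeta^f(e)=0$ whenever $d_x(e)<a(e)$, and $\zeta^f(e)=c(e)$ whenever $d_x(e)>a(e)$.

**STATEMENT 2.1.** *The minimum of $F$ equals the optimum of (1.2).*

PROOF. Let $\gamma$ be optimal in (2.1), and let dist be the distance in $G$ for the lengths $a+\gamma$. For each node $v$, at most one terminal $s$ has $\mathrm{dist}(s,v)<p/2$. If there is one, put $x_v$ on $L_s$ at height $p/2-\mathrm{dist}(s,v)$. Otherwise put $x_v=o$.

Each edge $e=uv$ has $d_x(e)\le a(e)+\gamma(e)$. Indeed, if $x_u,x_v$ lie on a common leg $L_s$, their heights are the values at $u$ and $v$ of $(p/2-\mathrm{dist}(s,\cdot))^+$. If not, then $d_x(e)=p-\mathrm{dist}(s,u)-\mathrm{dist}(t,v)$ for some terminals $s\ne t$, and $\mathrm{dist}(s,t)\ge p$. So $F(x)\le\sum_ec(e)\gamma(e)$, and duality together with (2.2) gives the result. □

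**STATEMENT 2.2.** *Let $a$ be positive. Given a placement $x$ minimizing $F$, one maximum flow computation and one path decomposition yield a half-integer optimal solution to (1.2).*

PROOF. We build a digraph $D$, the *double covering*. For each $v\in V$ and each leg $L_s$ containing $x_v$, it has two nodes $v_s^\downarrow$ and $v_s^\uparrow$. They stand for motion along $L_s$ toward $o$ and away from $o$, respectively. There are two kinds of arcs.

(i) Let $e$ be an edge with $d_x(e)\ge a(e)>0$, and let $(u,v)$ be either orientation of $e$. Travel along the segment from $x_u$ to $x_v$. Draw an arc from the copy of $u$ describing the start of this motion to the copy of $v$ describing its end. Its upper bound is $c(e)$. Its lower bound is $c(e)$ if $d_x(e)>a(e)$, and $0$ otherwise.

(ii) For each central $v$ and all distinct $s,t\in T$, draw an arc $(v_s^\downarrow,v_t^\uparrow)$ with bounds $0$ and $\infty$.

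The sources are the nodes $s_s^\downarrow$ and the sinks are the nodes $s_s^\uparrow$, $s\in T$; their supplies and demands are arbitrary nonnegative numbers.

A directed walk in $D$ traces a route in $S$ that never turns back. As $S$ is a tree, this route is a segment. Arcs of kind (i) advance a positive distance, and arcs of kind (ii) are never consecutive. So $D$ is acyclic, and every source–sink path projects to a $T$-path $P$ with $d_x(P)=p$. Conversely, a $T$-path with $d_x(P)=p$ whose edges all satisfy $d_x(e)\ge a(e)$ lifts to two source–sink paths, one for each direction.

By Statement 2.1, an optimal multiflow $f$ satisfies (2.3) and (2.4). Send $f(P)$ along both lifts of each path $P$ that it uses. This puts $\zeta^f(e)$ on both arcs of $e$, so the flow problem in $D$ is feasible.

Now find an integer solution by (1.3), decompose it into source–sink paths with integer weights, and give half of each weight to the projected $T$-path. The load of an edge is then the mean of the flows on its two arcs, or zero if it has no arcs. We obtain a half-integer multiflow satisfying (2.3) and (2.4), which is optimal by (2.2). □

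## 3. Relabeling algorithm.

It remains to minimize $F$. Number the nodes $v_1,\dots,v_n$ and put

$$\Phi(x)=(F(x),|x_{v_1}|,\dots,|x_{v_n}|).$$

A placement is *best* in a given set if it minimizes $\Phi$ there lexicographically. A *labeling* is a map $\ell:V\to T$ fixing every terminal. Its *orthant* $Q_\ell$ consists of the placements with $x_v\in L_{\ell(v)}$ for all $v$.

For $s\in T$, the *$s$-step* changes the current placement $x$ as follows.

(3.1) Label each central node by $s$, and each other node by the terminal on whose leg it lies. Replace $x$ by the best placement in the orthant of this labeling.

A *round* performs the $s$-step once for each $s\in T$. **The algorithm starts with all nonterminals at $o$, performs $n-k$ rounds, and applies Statement 2.2.**

We first show how to perform a step. Genericity is not needed for this.

**STATEMENT 3.1.** *Each orthant $Q_\ell$ has a best placement, and its heights are half-integers. It can be found by one minimum cost circulation computation and $n$ shortest path computations, in digraphs with $2n$ nodes and $O(m+n)$ arcs.*

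PROOF. Take two copies $v^1,v^2$ of each node $v$. Lift each edge $uv$ to the edges $u^1v^1,u^2v^2$ if $\ell(u)=\ell(v)$, and to $u^1v^2,u^2v^1$ otherwise. Lifts inherit the capacity and the cost. Consider the problem of minimizing

$$\Psi(\pi)=\sum_{\text{lifts }ij}c(ij)\,(|\pi(i)-\pi(j)|-a(ij))^+ \tag{3.2}$$

subject to $\pi(v^1)-\pi(v^2)\ge0$ for $v\notin T$, and $\pi(s^1)-\pi(s^2)=p$ for $s\in T$.

A placement $x\in Q_\ell$ gives a feasible potential $\pi_x(v^1)=|x_v|$, $\pi_x(v^2)=-|x_v|$, with $\Psi(\pi_x)=2F(x)$. Conversely, a feasible $\pi$ gives the placement $x\in Q_\ell$ with

$$2|x_v|=\pi(v^1)-\pi(v^2). \tag{3.3}$$

For this $x$, the potential $\pi_x$ is the mean of $\pi$ and its mirror image $v^i\mapsto-\pi(v^{3-i})$, and these two have the same value of $\Psi$. By convexity, $2F(x)\le\Psi(\pi)$. So (3.3) maps the optimal potentials onto the minimizers of $F$ in $Q_\ell$.

Problem (3.2) has the form in (1.4). Replace each lift by two opposite arcs. Write the constraints as inequalities $\pi(j)-\pi(i)\le b$, and represent each by an arc $(i,j)$ of cost $b$ and infinite capacity. These last arcs form no negative cycle, since the constraints are feasible. One circulation computation thus describes all optimal potentials by the inequalities of a residual digraph.

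Under these inequalities, the least value of $\pi(v^1)-\pi(v^2)$ is minus the residual distance from $v^1$ to $v^2$. This is a finite integer, as the arc $(v^1,v^2)$ is present. For $v=v_1,\dots,v_n$ in turn, compute this value and fix it by adding an arc $(v^2,v^1)$ with that cost. The values found are twice the heights of the best placement. □

## 4. Complexity of the algorithm and dual half-integrality.

There are finitely many orthants, so some placement $y$ is best among all placements. Fix it, and put

$$\Delta(x)=\max_{v\in V}d(x_v,y_v).$$

The next statement is the heart of the proof. It says that, after a step, some node farthest from its target is held at the center by a wrong label.

**STATEMENT 4.1.** *Let $x\ne y$ be best in $Q_\ell$. Then some node $v$ satisfies $x_v=o$, $|y_v|=\Delta(x)$ and $y_v\notin L_{\ell(v)}$.*

PROOF. Let $\Delta=\Delta(x)$ and $W=\{v:d(x_v,y_v)=\Delta\}$. The set $W$ contains no terminal. For each $v\in W$, move $x_v$ and $y_v$ toward each other, each by the same sufficiently small $\varepsilon>0$. Call the resulting placements $x'$ and $y'$. We claim that, in every coordinate,

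$$\Phi(x')+\Phi(y')\le\Phi(x)+\Phi(y). \tag{4.1}$$

Fix two nodes $u,v$. Put $\alpha=d(x_u,x_v)$ and $\beta=d(y_u,y_v)$, and let $\alpha',\beta'$ be these distances after the move. We show that

$$\varphi(\alpha')+\varphi(\beta')\le\varphi(\alpha)+\varphi(\beta) \tag{4.2}$$

for every convex nondecreasing $\varphi$. Summing over the edges $e=uv$, with $\varphi(t)=c(e)(t-a(e))^+$, gives the first coordinate of (4.1). The other coordinates follow by taking $\varphi(t)=t$ and an auxiliary node $v$ with $x_v=y_v=o$.

Suppose $u\in W$. Since $S$ is a tree, either $x_u$ moves toward $x_v$ along $[x_u,x_v]$, or $x_u\in[x_v,y_u]$. In the latter case we say that $x_u$ *recedes*, and then

$$\alpha+\Delta=d(x_v,y_u)\le d(x_v,y_v)+\beta\le\Delta+\beta. \tag{4.3}$$

The same term and the symmetric inequalities apply to $x_v$, $y_u$ and $y_v$.

*Case 1: $\alpha\ne\beta$, say $\alpha<\beta$.* By (4.3) with $x$ and $y$ interchanged, neither $y_u$ nor $y_v$ recedes. So $\beta'=\beta-j\varepsilon$ and $\alpha'\le\alpha+j\varepsilon$, where $j=|W\cap\{u,v\}|$. Now (4.2) follows from monotonicity and convexity.

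*Case 2: $\alpha=\beta$.* If no point recedes, neither distance grows. If, say, $x_u$ recedes, then equality holds throughout (4.3). Hence $v\in W$, and $x_v,x_u,y_v,y_u$ lie on $[x_v,y_u]$ at distances $0,\alpha,\Delta,\Delta+\alpha$ from $x_v$. Each pair is translated along this segment, so $\alpha'=\alpha$ and $\beta'=\beta$.

This proves (4.1). The move changes the height of $y_v$ by $\pm\varepsilon$ for each $v\in W$, so $\Phi(y')\ne\Phi(y)$. As $y$ is best, $\Phi(y')$ is lexicographically greater than $\Phi(y)$. By (4.1), $\Phi(x')$ is lexicographically smaller than $\Phi(x)$, whence $x'\notin Q_\ell$. Thus some $v\in W$ leaves $L_{\ell(v)}$ under a small move from $x_v$ toward $y_v$. This means that $x_v=o$ and $y_v\notin L_{\ell(v)}$, and then $|y_v|=\Delta$. □

Let $U$ be the set of nonterminals $v$ with $y_v\ne o$.

**STATEMENT 4.2.** *If $(a,p)$ is generic, the heights $|y_v|$, $v\in U$, are distinct.*

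PROOF. Let these heights $h_v$ vary slightly, keeping all other nodes fixed. For an edge $e=uv$ with $d_y(e)\ge a(e)>0$, the distance between its ends is locally a fixed expression $\pm h_u\pm h_v$, in which any height outside $U$ is the constant $0$ or $p/2$. The remaining edges contribute nothing to $F$ near $y$.

Consider the linear system $\pm h_u\pm h_v=a(e)$, taken over the edges with $d_y(e)=a(e)$. Near $y$, the map $\Phi$ is affine on the solution set of this system. If that set contained a line through $y$, then $\Phi$ would be nonconstant on the line and would decrease lexicographically in one of its two directions. So the solution is unique, and there is a nonsingular square subsystem $Mh=b$. Each row of $M$ has at most two nonzero entries, equal to $\pm1$, and each $b_e-a(e)$ is a multiple of $p/2$.

Suppose $|y_u|=|y_v|$ for distinct $u,v\in U$. Let $r$ be the row vector with $rh=h_u-h_v$, and let $\mu=(\det M)\,rM^{-1}$. Then $\mu\ne0$ and $\mu b=0$. By Cramer's rule, $\mu_e$ is the determinant of $M$ with row $e$ replaced by $r$. All rows of that matrix have $\ell_1$-norm at most $2$, so $\mu_e$ is an integer with $|\mu_e|\le2^n$. This contradicts (1.5). □

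**STATEMENT 4.3.** *If $(a,p)$ is generic, the placement obtained after $n-k$ rounds is $y$.*

PROOF. Let $H=\{0\}\cup\{|y_v|:v\in U\}$. The current value of $\Delta$ lies in $H$ at the start and, by Statement 4.1, after every step.

Consider an $s$-step with labeling $\ell$ that turns $x$ into $\hat x\ne y$. Let $v$ be the node given by Statement 4.1 for $\hat x$. Since $x_v\in L_{\ell(v)}$ and $y_v\notin L_{\ell(v)}$,

$$\Delta(x)\ \ge\ d(x_v,y_v)\ =\ |x_v|+|y_v|\ =\ |x_v|+\Delta(\hat x).$$

So $\Delta$ never increases. Moreover, if the step leaves $\Delta$ at a value $\delta>0$, then $x_v=o$. In that case $\ell(v)=s$ by (3.1), and hence $y_v\notin L_s$.

By Statement 4.2, this $v$ is the only node of $U$ with $|y_v|=\delta$, so it does not depend on the step. As $y_v$ lies on some leg, $\Delta$ cannot stay at $\delta$ for a whole round. Since $H$ has at most $n-k$ positive elements, $\Delta=0$ after $n-k$ rounds. □

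PROOF OF THEOREM 2. By §1, it suffices to solve (1.2) for generic data. By Statement 4.3, the $k(n-k)$ steps of the algorithm produce a minimizer of $F$. Each step is performed as in Statement 3.1, and Statement 2.2 then gives a half-integer optimal multiflow. The input of a step consists only of the fixed data and a labeling, so all numbers have polynomial size. □

REMARK. The algorithms of Goldberg and Karzanov also deliver a half-integer optimal solution to (2.1). One more application of Statement 3.1 gives such a solution here, for the unperturbed data.

Let $F$ and $F'$ correspond to $(a,p)$ and to $(a',p')$ in (1.6), and let $Kx$ denote $x$ with all heights multiplied by $K$. Then $F(x)-\eta\le F'(Kx)/K\le F(x)$. So if $\ell$ is a labeling whose orthant contains the minimizer found for $F'$, the minimum of $F$ on $Q_\ell$ exceeds its global minimum by at most $\eta<1/2$. Both minima are half-integers by Statement 3.1, so they are equal. For the best placement $x\in Q_\ell$, the vector $\gamma=(d_x-a)^+$ is therefore half-integer, feasible in (2.1), and optimal by Statement 2.1.

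## References

- Ahuja, R. K., T. L. Magnanti, J. B. Orlin (1993). *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall.
- Boykov, Y., O. Veksler, R. Zabih (2001). Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Anal. Mach. Intell.* **23** 1222–1239.
- Cherkassky, B. V. (1977). A solution of a problem on multicommodity flows in a network. *Ekonomika i Matematicheskie Metody* **13** 143–151 (Russian).
- Goldberg, A. V., A. V. Karzanov (1997). Scaling methods for finding a maximum free multiflow of minimum cost. *Math. Oper. Res.* **22** 90–109.
- Hirai, H. (2015). L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem. *Discrete Optim.* **18** 1–37; arXiv:1411.4444.
- Hochbaum, D. S., N. Megiddo, J. Naor, A. Tamir (1993). Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Programming* **62** 69–83.
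- Karzanov, A. V. (1979). A minimum cost maximum multiflow problem. *Combinatorial Methods for Flow Problems*, Inst. for System Studies, Moscow, iss. 3, 138–156 (Russian).
- Karzanov, A. V. (1994). Minimum cost multiflows in undirected networks. *Math. Programming* **66** 313–325.
- Kolmogorov, V. (2011). Submodularity on a tree: Unifying $L^\natural$-convex and bisubmodular functions. *Proc. MFCS 2011*; arXiv:1007.1229.
- Lovász, L. (1976). On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.* **28** 129–138.
- Murota, K. (2003). *Discrete Convex Analysis*, SIAM, Philadelphia.
- Orlin, J. B. (1993). A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.* **41** 338–350.
- Tardos, É. (1985). A strongly polynomial minimum cost circulation algorithm. *Combinatorica* **5** 247–255.
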